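# Exact Convergence Rates for Iterative Random Affine Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot coupling bounds the convergence rate of a Markov chain by the rate at which two copies contract under common random numbers. Sixta and Rosenthal applied it to autoregressive, ARCH and Gibbs sampling models, and observed that the resulting rates often appear tight. In this paper we compute the true rate. For the recursion $X_n=A_nX_{n-1}+B_n$ in $\mathbb R^d$, under moment, density and irreducibility conditions, the geometric rate of convergence in total variation is
$$\inf_{0<s\le2}\max\{\kappa(s),\,r\,1_{s>1}\},$$
where $\kappa(s)=\lim_n(E\|A_n\cdots A_1\|^s)^{1/n}$ and $r$ is the spectral radius of $E[A_1]$. This is also the $\beta$-mixing rate. No reversibility, monotonicity or invertibility is assumed. The lower bound comes from the Reverse Drift Theorem, which derives lower bounds on the geometric rate of a general Markov chain from drift conditions. We use the formula to decide when one-shot coupling is tight and to find the rate of GARCH volatility chains of every order. In dimension one we also give explicit bounds that attain the rate, and we identify a regime in which the distance has exact order $n^{-3/2}\rho^n$.

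## 1 Introduction

Most work on Markov chain convergence in continuous state spaces produces upper bounds. Without a matching lower bound, one cannot tell whether a slow rate belongs to the chain or to the method.

One-shot coupling [15, 13] runs two copies of a chain with the same random inputs and tries to merge them at the final step. Sixta and Rosenthal [16] turned it into a general theorem: if the expected distance contracts by a factor $D$ per step and a coalescing condition holds, then the total variation distance is $O(D^n)$. A simulation version appears in [17]. In [16], $D$ matches the known rates of Gaussian autoregressions and of a regression Gibbs sampler. For GARCH(1,1), however, the simulated distance lies far below the bound. This leaves two questions. What is the true rate, and when does one-shot coupling find it?

Almost every example in [16] reduces to a random affine recursion
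$$X_n=A_nX_{n-1}+B_n.\tag{1}$$
Geometric ergodicity of (1) is well understood [3, 5]. The closest results on its rate are those of Wu [18] and of Guibourg, Hervé and Ledoux [9]. They bound the rate of a contractive iteration by moments of its Lipschitz constant, and they compute essential spectral radii in weighted supremum norms. Lower bounds in those operator norms do not imply lower bounds for a chain started at a fixed point (see Example 3.1).

Exact rates have mostly required extra structure, such as monotonicity [12], orthogonal polynomial eigenfunctions [6] or conjugate distributions [14]. A continuous-time precedent is the family of heavy-tailed Pearson diffusions. These are reversible and one-dimensional, with finitely many polynomial eigenfunctions and a continuous spectrum [2].

In this paper we answer both questions for irreducible affine recursions in any dimension. The main result is the Exact Rate Theorem 4.1. If the moment function $\kappa$ has a unique minimizer $s_*$, it says that the rate is
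$$\rho^*=\begin{cases}\kappa(s_*)&\text{if } s_*\le1,\\ \max\{r,\kappa(s_*)\}&\text{if }1<s_*\le2,\\ \max\{r,\kappa(2)\}&\text{if }s_*>2.\end{cases}$$
The rate therefore does not depend on $B_n$. By comparison, the constant $D$ of [16] is at least $\kappa(1)$.

The upper bound combines known ideas. The main new step is the lower bound, which rests on the Reverse Drift Theorem 3.1 and also covers nonlinear chains. Hairer [10] and Brešar and Mijatović [4] obtain lower bounds from drift conditions by comparing the tails of $X_n$ with those of the stationary distribution. We instead show that fast convergence in total variation would force fast convergence of a moment that long excursions keep large.

Section 2 sets up notation and Section 3 proves the general lower bounds. Section 4 proves the Exact Rate Theorem, and Section 5 applies it to ARCH processes. The constants in that theorem are not explicit, so Section 6 gives explicit bounds in dimension one, together with the polynomial factor. Proofs of the lemmas are in the appendix, Section 7.

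## 2 Background and notation

### 2.1 Total variation distance

Let $P$ be a Markov kernel on $\mathcal X$ with stationary distribution $\pi$, and write $\nu_n^x=P^n(x,\cdot)-\pi$. The total variation distance is $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

**Definition 2.1 (Geometric rate).** The rate $\rho^*$ is the infimum of all $\rho\in(0,1]$ for which there is a function $M$, finite $\pi$-a.e., with $\|\nu_n^x\|\le M(x)\rho^n$ for all $n$.

This is the definition used in [16]. The $\beta$-mixing coefficients of the stationary chain are $\beta(n)=\int\|\nu_n^x\|\,\pi(dx)$. If $\sum_n\rho^{-n}\beta(n)<\infty$, then $\sum_n\rho^{-n}\|\nu_n^x\|<\infty$ for $\pi$-a.e. $x$. Hence
$$\rho^*\le\limsup_n\beta(n)^{1/n}.\tag{2}$$

Given a function $U\ge1$, a signed measure $\nu$ and $t\ge0$, put $\|\nu\|_t=\int U^t\,d|\nu|$. Then $\|\nu_n^x\|_0=2\|\nu_n^x\|$, and Hölder's inequality gives
$$\|\nu\|_w\le\|\nu\|_0^{1-w/u}\,\|\nu\|_u^{w/u},\qquad 0<w<u.\tag{3}$$
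On $\mathbb R^d$ we take $U(x)=\max\{1,|x|\}$ unless stated otherwise. The letter $C$ denotes a finite constant that may change from line to line.

### 2.2 The moment function

Let $A,A_1,A_2,\dots$ be i.i.d. real $d\times d$ matrices whose operator norm satisfies $E\|A\|^q<\infty$ for some $q>0$. Put $\Pi_n=A_n\cdots A_1$ and $\Pi_0=I$. For $0<s\le q$ define
$$\kappa(s)=\lim_n(E\|\Pi_n\|^s)^{1/n}=\inf_n(E\|\Pi_n\|^s)^{1/n},\qquad \kappa_*=\inf_{0<s\le q}\kappa(s).$$
The function $\kappa$ is log-convex, and $\kappa(s)^{1/s}$ is nondecreasing. In particular, $\kappa(t)<1$ implies $\kappa(s)<1$ for all $s<t$. The condition $\kappa_*<1$ is equivalent to negativity of the top Lyapunov exponent.

When $q\ge1$, we write $r$ for the spectral radius of $E[A]$, so that $r\le\kappa(1)$. When $q\ge2$, $\kappa(2)$ is the spectral radius of $E[A\otimes A]$. For $d=1$ we have $\kappa(s)=E|A|^s$ and $r=|E[A]|$.

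**Definition 2.2 (Irreducibility).** $A$ is irreducible if no subspace $V$ other than $\{0\}$ and $\mathbb R^d$ satisfies $AV\subseteq V$ almost surely.

This is automatic for $d=1$. For finite families of matrices, the next two lemmas are essentially in Feng and Käenmäki [7]. Direct proofs for general laws are in Section 7.1.

**Lemma 2.1.** If $A$ is irreducible, there is $c\in(0,1]$ such that, for all $n\geq 1$, all $0<s\le q$ and all unit vectors $v$,
$$c\,\kappa(s)^n\le E|\Pi_nv|^s\le E\|\Pi_n\|^s\le c^{-1}\kappa(s)^n.$$

**Lemma 2.2.** If $A$ is irreducible and not almost surely zero, then $\Lambda=\log\kappa$ is finite and continuous on $(0,q]$, and differentiable on $(0,q)$.

## 3 Reverse drift

For a non-reversible chain, slow returns to the centre of the state space need not slow down convergence.

**Example 3.1.** On $\{0,1,\dots\}$, let $\pi(k)=(1-p)p^k$, $P(0,\cdot)=\pi$, and $P(k,k-1)=1$ for $k\ge1$. Then $\pi$ is stationary and $P^n(k,\cdot)=\pi$ for $n>k$, so $\rho^*=0$. Yet the return time to $0$ has a tail of order $p^n$. Moreover, $\|\nu_k^k\|=p$, so any bound $\|\nu_n^x\|\le M(x)\rho^n$ with $\pi(M)<\infty$ has $\rho>p$.

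The following theorem rules out such cancellation by using three powers of one drift function.

**Theorem 3.1 (Reverse Drift Theorem).** Let $P$ have stationary distribution $\pi$, and let $U:\mathcal X\to[1,\infty)$ be measurable with $\pi(U>N)>0$ for every $N$. Let $0<s<w<u$ and $0<\lambda_s<\lambda_w<\lambda_u<1$. Suppose that the following hold for some $R$.

1. **Drift condition:** On $\{U>R\}$,
$$PU^s\le\lambda_sU^s,\qquad PU^w\ge\lambda_wU^w,\qquad PU^u\le\lambda_uU^u.$$
2. **Local condition:** $PU^u$ is bounded on $\{U\le R\}$, and $\sup_{U(x)\le R}P(x,E)\to0$ as $\pi(E)\to0$.

Then
$$\rho^*\ \ge\ \lambda_w\left(\lambda_w/\lambda_u\right)^{w/(u-w)}.\tag{4}$$

*Proof.* Suppose not, and take $\rho$ strictly between $\rho^*$ and the right side of (4). Then $\rho<\lambda_u$ and
$$\gamma:=\rho^{1-w/u}\lambda_u^{w/u}<\lambda_w.$$

*Step 1: the moment of order $w$ converges at rate $\gamma$.* For some $b<\infty$ we have $PU^u\le\lambda_uU^u+b$ everywhere. By stationarity and Jensen's inequality,
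$$\pi(U^u\wedge N)\le\pi\big((\lambda_u^nU^u+b/(1-\lambda_u))\wedge N\big).$$
Letting $n\to\infty$ and then $N\to\infty$ shows that $\pi(U^u)<\infty$. Also,
$$\|\nu^x_{n+1}\|_u\le\lambda_u\|\nu_n^x\|_u+b\|\nu_n^x\|_0.$$
For $\pi$-a.e. $x$ we have $\|\nu_n^x\|_0=O(\rho^n)$, and therefore $\|\nu_n^x\|_u=O(\lambda_u^n)$. By (3),
$$H(x):=\sup_{n\ge0}\gamma^{-n}|P^nU^w(x)-\pi(U^w)|<\infty\qquad\pi\text{-a.e.}$$

*Step 2: the chain quickly enters a set on which $H$ is bounded.* Let $G=\{H\le N,\ U\le N\}$ with $N\ge R$. By Hölder's inequality,
$$P(1_{G^c}U^s)(x)\le(PU^u(x))^{s/u}P(x,G^c)^{1-s/u}.$$
Since $\pi(G^c)\to0$ as $N\to\infty$, the local condition lets us fix $N$ so that this is at most $\lambda_s$ on $\{U\le R\}$. Then $P(1_{G^c}U^s)\le\lambda_sU^s$ everywhere. For $\tau=\min\{n\ge1:X_n\in G\}$, it follows that
$$P_x(\tau>n)\le\lambda_s^nU(x)^s.$$

*Step 3: long excursions contribute little.* Fix $x$ with $U(x)>N$ and $H(x)<\infty$. By the Markov property,
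$$P^nU^w(x)-\pi(U^w)=E_x[U^w(X_n)-\pi(U^w);\tau>n]+\sum_{k=1}^nE_x[P^{n-k}U^w(X_k)-\pi(U^w);\tau=k].$$
Steps 1 and 2 now give
$$E_x[U^w(X_n);\tau>n]\le H(x)\gamma^n+U(x)^s\Big(\pi(U^w)\lambda_s^n+N\sum_{k=1}^n\lambda_s^{k-1}\gamma^{n-k}\Big)=o(\lambda_w^n).\tag{5}$$

*Step 4: the lower drift inequality contradicts (5).* Let $W=(U^w-N^{w-s}U^s)^+$. This function vanishes on $\{U\le N\}$, and so on $G$. On $\{U>N\}$,
$$PW\ge\lambda_wU^w-\lambda_sN^{w-s}U^s\ge\lambda_wW.$$
Thus $P(1_{G^c}W)\ge\lambda_wW$ everywhere. Iterating,
$$E_x[U^w(X_n);\tau>n]\ge E_x[W(X_n);\tau>n]\ge\lambda_w^nW(x).$$
Since $W(x)>0$, this contradicts (5). ∎

### 3.1 Asymptotically linear chains

**Definition 3.1.** Let $\mathcal X\subseteq\mathbb R^d$ be closed, and let $(g_n,A_n)$ be i.i.d., where $g_n:\mathcal X\to\mathcal X$ and $E\|A\|^q<\infty$. The chain $X_n^x=g_n\circ\dots\circ g_1(x)$ is *asymptotically linear* if, for each $n$, there is a random variable $Y_n\ge0$ with $E[Y_n^q]<\infty$ and
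$$\big||X_n^x|-|\Pi_nx|\big|\le Y_n\qquad\text{for all }x\in\mathcal X.$$
The chain is *smoothing* if $x\mapsto P^m(x,\cdot)$ is continuous in total variation for some $m$, and hence for all larger $m$.

For example, the chain is asymptotically linear whenever $\sup_x|g_1(x)-A_1x|$ has a finite $q$th moment.

**Theorem 3.2.** Consider an asymptotically linear, smoothing chain with a stationary distribution $\pi$ of unbounded support. If $A$ is irreducible and $\kappa_*<\min\{1,\kappa(q)\}$, then $\rho^*\ge\kappa_*$.

*Proof.* Let $\mathcal S$ be the support of $\pi$, and let $\ell\ge m$. If $\pi(E)=0$, then the continuous function $P^\ell(\cdot,E)$ vanishes $\pi$-a.e., and hence on $\mathcal S$. Therefore
$$P^\ell(x,\cdot)\ll\pi\quad\text{and}\quad P^\ell(x,\mathcal S)=1\qquad\text{for }x\in\mathcal S.\tag{6}$$
The measures $P^\ell(x,\cdot)$ with $x\in\mathcal S$ and $U(x)\le R$ form a compact set in total variation. They are therefore uniformly absolutely continuous with respect to $\pi$. So $P^\ell$, as a kernel on $\mathcal S$, satisfies the local condition for every $R$ and every $u\le q$.

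Let $s_0$ be the largest minimizer of $\kappa$ on $(0,q]$, and put $s_0=0$ if there is none. By convexity and continuity, $s_0<q$, the function $\kappa$ is strictly increasing on $(s_0,q]$, and $\kappa(s)\to\kappa_*$ as $s\downarrow s_0$. Choose $s_0<s<w<u<q$ with $\kappa(u)<1$.

For $0<t\le q$ and $v=x/|x|$, dominated convergence gives
$$P^\ell U^t(x)/U(x)^t-E|\Pi_\ell v|^t\to0\qquad\text{as }|x|\to\infty.$$
By Lemma 2.1, $P^\ell$ then satisfies the drift condition for large $R$, with
$$\lambda_s=\tfrac2c\kappa(s)^\ell,\qquad\lambda_w=\tfrac c2\kappa(w)^\ell,\qquad\lambda_u=\tfrac2c\kappa(u)^\ell.$$
For large $\ell$ we have $\lambda_s<\lambda_w<\lambda_u<1$. The rate of $P^\ell$ is at most $(\rho^*)^\ell$. Applying Theorem 3.1 and letting $\ell\to\infty$ gives
$$\log\rho^*\ge\Lambda(w)-w\,\frac{\Lambda(u)-\Lambda(w)}{u-w}.$$

Now let $u\downarrow s_0$. If $s_0>0$, the difference quotient tends to $\Lambda'(s_0)=0$, by convexity and Lemma 2.2. If $s_0=0$, it stays bounded while $w\to0$. In both cases $\rho^*\ge\kappa_*$. ∎

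## 4 Random affine recursions

Let $(A,B),(A_1,B_1),\dots$ be i.i.d., with arbitrary dependence between $A$ and $B$. We consider (1) on a nonempty closed set $\mathcal X\subseteq\mathbb R^d$ that $x\mapsto Ax+B$ almost surely maps into itself. The chain started at $x$ is $X_n^x=\Pi_nx+Z_n$, where $Z_n$ does not depend on $x$.

**Theorem 4.1 (Exact Rate Theorem).** Suppose that the following hold.

1. **Moment condition:** $E\|A\|^q+E|B|^q<\infty$, where either $q>2$ or $\kappa(q)>\kappa_*$.
2. **Contraction condition:** $\kappa_*<1$.
3. **Density condition:** For some $m$, $P^m(x,\cdot)$ has a Lebesgue density for each $x\in\mathcal X$ and is continuous in $x$ in total variation.
4. **Irreducibility condition:** $A$ is irreducible.

Then the chain has a unique stationary distribution $\pi$, and
$$\rho^*=\limsup_n\beta(n)^{1/n}=D_*:=\inf_{0<s\le\min\{q,2\}}\max\{\kappa(s),\,r\,1_{s>1}\}.\tag{7}$$
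Moreover, for each $\rho>D_*$ there are $C$ and $s\in(0,2]$ such that $\|\nu_n^x\|\le C\,U(x)^s\rho^n$ for all $x\in\mathcal X$ and all $n$.

The density condition holds, for example, when $B$ has a conditional density given $A$. The stationary distribution is the classical one: the series $\sum_kA_1\cdots A_{k-1}B_k$ converges in $L^t$ whenever $\kappa(t)<1$, and its law $\pi$ is the weak limit of $P^n(x,\cdot)$ for every $x$. Thus
$$\pi(U^t)<\infty\qquad\text{whenever }\kappa(t)<1.$$
Also, $\pi=\pi P^m$ has a density, and $D_*<1$.

The proof uses three lemmas, which are proved in Section 7.2. The first controls smooth test functions. For $s>1$ it uses the scaling idea behind Zolotarev's ideal metrics [19].

**Lemma 4.2 (Contraction).** Let $0<s\le\min\{q,2\}$ and $\max\{\kappa(s),r1_{s>1}\}<\rho<1$. For each $f\in C_c^\infty(\mathbb R^d)$ there is $C$ such that $|\nu_n^x(f)|\le C\,U(x)^s\rho^n$ for all $x$ and $n$.

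The second replaces the coalescing condition of [16]. It is a Doeblin–Fortet argument of the kind used in [9].

**Lemma 4.3 (Coalescing).** Let $0<t\le q$ and $\rho>\kappa(t)$. There are $f_1,\dots,f_N\in C_c^\infty(\mathbb R^d)$ and $C$ such that every signed measure $\nu$ on $\mathcal X$ with $\|\nu\|_t<\infty$ satisfies
$$\sup_n\rho^{-n}\|\nu P^n\|_t\le C\Big(\|\nu\|_t+\max_j\sup_n\rho^{-n}|\nu P^n(f_j)|\Big).$$

The third shows when the first two moments are visible in total variation.

**Lemma 4.4 (Polynomials).** Put $r_1=r$ and $r_2=\kappa(2)$. Let $k\in\{1,2\}$, and suppose that some $t\in(k,q]$ satisfies $\kappa(t)<1$ and $\kappa(t)\le r_k$. Then $\rho^*\ge r_k$.

*Proof of Theorem 4.1.* Let $D_*<\rho<1$, and choose $s$ as in Lemma 4.2. Lemmas 4.2 and 4.3, with $t=s$ and $\nu=\delta_x-\pi$, give $\|\nu_n^x\|_s\le C\,U(x)^s\rho^n$. Integrating against $\pi$ gives $\limsup_n\beta(n)^{1/n}\le D_*$. By (2), it remains to show that $\rho^*\ge D_*$.

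Put $\bar\kappa=\inf\{\kappa(s):0<s\le\min\{q,2\}\}$. We first show that $\rho^*\ge\bar\kappa$.

*Case 1: some $t\in(2,q]$ has $\kappa(t)\le\kappa(2)$.* By convexity, $\kappa$ is nonincreasing on $(0,2]$. Hence $\kappa(t)\le\kappa(2)=\bar\kappa<1$, and Lemma 4.4 with $k=2$ gives $\rho^*\ge\bar\kappa$.

*Case 2: there is no such $t$.* Then $\bar\kappa=\kappa_*$, and $\kappa(q)>\kappa_*$ under either form of the moment condition. Theorem 3.2 applies once we know that the support $\mathcal S$ of $\pi$ is unbounded.

Suppose that $\mathcal S$ has finite diameter $L$. Since $\pi$ has a density, we can choose distinct $x,y\in\mathcal S$. By (6), $|\Pi_n(x-y)|\le L$ almost surely for $n\ge m$. So for every $s<q$,
$$E|\Pi_n(x-y)|^q\le L^{q-s}E|\Pi_n(x-y)|^s.$$
Lemma 2.1 then gives $\kappa(q)\le\kappa(s)$ for all $s<q$, a contradiction. Hence $\rho^*\ge\bar\kappa$ in this case too.

Finally, suppose that $D_*>\bar\kappa$. Choose $s\le\min\{q,2\}$ with $\kappa(s)<D_*$. The definition of $D_*$ forces $s>1$ and $r\ge D_*>\kappa(s)$. Lemma 4.4, with $k=1$ and $t=s$, gives $\rho^*\ge r\ge D_*$. ∎

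Irreducibility is used only in Case 2. For instance, (7) holds for every deterministic $A$ when $q>2$, and gives $\rho^*=r$. In general the assumption cannot be dropped.

**Example 4.1 (A reducible recursion).** Let $A=\operatorname{diag}(a,b)$, where $a$ and $b$ are independent lognormal variables with $E[a^s]=e^{4s^2-4s}$ and $E[b^s]=e^{16s^2-8s}$. Let $B$ be an independent standard normal vector. The two coordinates are independent chains, each with rate $e^{-1}$ by Theorem 4.1. So $\rho^*=e^{-1}$, whereas the right side of (7) is $e^{-8/9}$. We do not have a formula for general reducible matrices.

### 4.1 When one-shot coupling is tight

The contraction condition of [16] asks that $E|X_{n+1}-X'_{n+1}|\le D\,E|X_n-X_n'|$ for all large $n$, under common random numbers. For distinct starting points, Lemma 2.1 forces $D\ge\kappa(1)$. In dimension one, $D=\kappa(1)$ is attained.

**Corollary 4.5.** Assume the conditions of Theorem 4.1, with $q>2$ and $A$ not almost surely zero. Then $\rho^*\le\kappa(1)$, with equality if and only if one of the following holds:

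- $\kappa'(1)=0$;
- $\kappa'(1)<0$ and $r=\kappa(1)$.

For $d=1$ we have $\kappa'(1)=E[|A|\log|A|]$, and $r=\kappa(1)$ means that $A\ge0$ a.s. or $A\le0$ a.s.

*Proof.* If $\kappa'(1)>0$, some $s<1$ has $\kappa(s)<\kappa(1)$, so $D_*<\kappa(1)$. If $\kappa'(1)=0$, then $D_*=\kappa_*=\kappa(1)$. If $\kappa'(1)<0$, then $D_*=\max\{r,\inf_{1<s\le2}\kappa(s)\}$, and this infimum is less than $\kappa(1)$. ∎

So there are two ways in which one-shot coupling can lose. The expected distance may be dominated by rare paths on which the copies are very far apart. Alternatively, differences of opposite sign may cancel in distribution.

### 4.2 Bayesian regression Gibbs sampler

**Example 4.2.** With $k$ observations and $p$ covariates, the variance chain of the regression Gibbs sampler in [14, 16] is
$$\sigma_n^2=\frac{\chi^2_p\,\sigma^2_{n-1}+c_0}{\chi^2_{k+p}},$$
where $c_0>0$ and independent chi-squared variables are drawn at each step. The density condition holds on $[0,\infty)$ with $m=1$, because dilation is continuous in $L^1$. For $s<(k+p)/2$,
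$$\kappa(s)=\frac{\Gamma(\frac p2+s)\,\Gamma(\frac{k+p}2-s)}{\Gamma(\frac p2)\,\Gamma(\frac{k+p}2)}.$$
This function is strictly log-convex and symmetric about $k/4$. Taking any $q\in(k/4,(k+p)/2)$ in Theorem 4.1 gives
$$\rho^*=\frac{p}{k+p-2}\quad\text{if }k\ge4,\qquad\rho^*=\frac{\Gamma(\frac p2+\frac k4)^2}{\Gamma(\frac p2)\,\Gamma(\frac{k+p}2)}\quad\text{if }k\le3.$$
The first value is the rate found in [14, 16]. It is exact precisely when $k\ge4$.

## 5 Autoregressive conditional heteroscedastic processes

### 5.1 Application to GARCH models of any order

Let $\varepsilon_n$ be i.i.d. with a density, with $E[\varepsilon_n^2]=1$ and $E|\varepsilon_n|^{2q}<\infty$ for some $q>2$. For $\omega>0$ and $\alpha_i,\beta_i\ge0$, the GARCH volatility satisfies
$$\sigma_n^2=\omega+\sum_{i=1}^d(\alpha_i\varepsilon_{n-i}^2+\beta_i)\sigma_{n-i}^2.$$
Let $F$ be the matrix with first column $(\beta_i)$, ones on the superdiagonal and zeros elsewhere, and let $\alpha=(\alpha_i)$. Then $\sigma_n^2$ is the first coordinate of the *volatility chain*
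$$X_{n+1}=(F+\varepsilon_n^2\,\alpha e_1^T)X_n+\omega e_1\qquad\text{on }\mathcal X=\{x\in[0,\infty)^d:x_1\ge\omega\}.$$

**Theorem 5.1.** Suppose that the top Lyapunov exponent is negative, and that the polynomials $a(z)=\sum_i\alpha_iz^{d-i}$ and $b(z)=z^d-\sum_i\beta_iz^{d-i}$ have no common root. Then the volatility chain has
$$\rho^*=\limsup_n\beta(n)^{1/n}=\inf_{0<s\le1}\kappa(s).$$
This equals the largest root of $z^d=\sum_i(\alpha_i+\beta_i)z^{d-i}$ if $\kappa'(1)\le0$, and is strictly smaller otherwise.

The two hypotheses are the usual stationarity and identifiability assumptions.

**Lemma 5.2.** Under these assumptions, the density and irreducibility conditions hold. The proof is in Section 7.3.

*Proof of Theorem 5.1.* By Lemma 5.2, Theorem 4.1 applies. The norm of a nonnegative matrix is comparable to the sum of its entries, so $\kappa(1)=r$. The exponents $s>1$ therefore do not lower the infimum in (7). The stated root is $r$, the Perron root of $F+\alpha e_1^T$. The last claim follows from convexity of $\kappa$. ∎

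For GARCH(1,1), the rate is $\inf_{0<s\le1}E(\alpha_1\varepsilon^2+\beta_1)^s$. It is less than one even in the integrated case $\alpha_1+\beta_1=1$.

**Numerical Example 5.1.** The Dow Jones model in [16] has normal innovations, $\alpha_1=0.1266$ and $\beta_1=0.7922$. Here
$$\kappa'(1)=E[A\log A]\le E[A^2]-E[A]=0.9188^2+2(0.1266)^2-0.9188<0.$$
So $\rho^*=0.9188$, which is the square of the rate $0.9585$ obtained in [16].

### 5.2 Application to the LARCH and asymmetric ARCH models

In both examples below the innovations are standard normal, and the density condition holds with $m=1$. For both, [16] reports the rate bound $1/2$.

**Numerical Example 5.2.** For the linear ARCH chain $X_n=(1+X_{n-1}/2)\varepsilon_n^2$ on $[0,\infty)$, we have $\kappa(s)=\Gamma(s+\frac12)/\Gamma(\frac12)$. The minimum is at $s_*\approx0.9616$, so $\rho^*=\kappa(s_*)\approx0.49965$. The one-shot rate is close, but it is not exact.

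**Numerical Example 5.3.** The asymmetric ARCH chain $X_n=\sqrt{(X_{n-1}/2+3)^2+25}\,\varepsilon_n$ has the same kernel as $X_n=(X_{n-1}/2+3)\varepsilon_n+5\varepsilon_n'$, where $\varepsilon_n'$ is an independent standard normal. Here $r=0$, $\kappa(2)=1/4$ and $\kappa(4)=3/16<\kappa(2)$. So $\rho^*=1/4$.

## 6 Best-shot coupling

We now take $d=1$ and $\mathcal X=\mathbb R$. Given $A_1,\dots,A_n$, we know in advance when two copies will be closest. We can make the single coupling attempt at that time instead of at time $n$. This leads to the quantities
$$\mu_n(i)=E\Big[\min_{1\le k\le n}|\Pi_k|^i\Big],\qquad i=1,2.$$

**Theorem 6.1 (Best-Shot Theorem).** Suppose that $E[A^2+B^2]<\infty$. Suppose also that $B$ has a conditional density $h(\cdot\mid A)$ whose first two weak derivatives satisfy $\int|h^{(i)}(y\mid A)|\,dy\le K_i$ almost surely, for constants $K_1,K_2$. Then, for $n\ge1$ and $|x|,|x'|\le R$,
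$$\|P^n(x,\cdot)-P^n(x',\cdot)\|\le\tfrac12K_1\,\mu_n(1)\,|x-x'|,\tag{8}$$
$$\|P^n(x,\cdot)-P^n(x',\cdot)\|\le\frac{|x-x'|}2\Big(K_1E|A|\,r^{n-1}+K_2E|AB|\sum_{k=1}^{n-1}r^{n-1-k}\mu_k(2)+K_2R\,\mu_n(2)\Big).\tag{9}$$

For $0<s\le i$ we have $\min_k|\Pi_k|^i\le|\Pi_1|^{i-s}|\Pi_n|^s$, and so $\mu_n(i)\le E|A|^i\,\kappa(s)^{n-1}$. Hence the better of (8) and (9) is an explicit bound with the exact rate $D_*$.

*Proof.* Let $f$ be measurable with $|f|\le\frac12$, and put $F_n=P^nf$. Condition on $A_1,\dots,A_n$, let $k$ be the first index minimizing $|\Pi_k|$, and condition also on all $B_j$ with $j\ne k$. Then $X_n^x$ is a function of $\Pi_kx+B_k$. The conditional mean of $f(X_n^x)$ thus has the form
$$\int\tilde f(y)\,h(y-\Pi_kx\mid A_k)\,dy,\qquad|\tilde f|\le\tfrac12.$$
Differentiating in $x$ and averaging gives $|F_n^{(i)}|\le\frac12K_i\mu_n(i)$ for $i=1,2$. The case $i=1$ proves (8).

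Next, $F_{n+1}'(0)=E[AF_n'(B)]$, so
$$|F_{n+1}'(0)|\le r|F_n'(0)|+\tfrac12K_2E|AB|\,\mu_n(2).$$
Iterate this from $|F_1'(0)|\le\frac12K_1E|A|$. Since $|F_n'|\le|F_n'(0)|+\frac12K_2R\,\mu_n(2)$ on $[-R,R]$, (9) follows. ∎

When the rate comes from an interior minimum of $\kappa$, these bounds are sharp up to a constant.

**Theorem 6.2.** In the setting of Theorem 6.1, suppose that $\kappa$ has a unique minimizer $s_*$ on $(0,2]$, that $s_*<2$, and that either $s_*<1$ or $r<\kappa_*$. Put
$$\Delta_n(R)=\sup_{|x|,|x'|\le R}\|P^n(x,\cdot)-P^n(x',\cdot)\|.$$
For every sufficiently large $R$ there is $C$ such that
$$C^{-1}n^{-3/2}\kappa_*^n\le\Delta_n(R)\le C\,n^{-3/2}\kappa_*^n\qquad\text{for all }n\ge1.$$

The same order occurs for the survival of weakly subcritical branching processes in random environment [8], and the factor $n^{-3/2}$ appears in local limit theorems on the affine group [11]. The additional difficulty here is to exclude cancellation between the two laws. We use the following estimates, which are proved in Section 7.4.

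**Lemma 6.3.** Put $a_n=n^{-3/2}\kappa_*^n$ and $J_n(\xi)=E[\cos(\xi Z_n)(1-\cos\Pi_n)]$. There are $\theta\in(0,1)$ and $c_1>0$ such that:

1. $\mu_n(i)\le Ca_n$ for each $i\in\{1,2\}$ with $i>s_*$;
2. $|J_n(\xi)|\le C\xi^{-\theta}a_n$ for all $\xi>0$;
3. $E[(1-\cos\Pi_n)/(1+Z_n^2)]\ge c_1a_n$ for all large even $n$.

*Proof of Theorem 6.2.* The upper bound follows from part 1 of Lemma 6.3, using (8) if $s_*<1$ and (9) otherwise.

For the lower bound, note that
$$J_n(\xi)=E\cos(\xi X_n^0)-\tfrac12E\cos(\xi X_n^{1/\xi})-\tfrac12E\cos(\xi X_n^{-1/\xi}).$$
So $|J_n(\xi)|\le2\Delta_n(R)$ for $\xi\ge1/R$. Since $\int_0^\infty e^{-\xi}\cos(\xi z)\,d\xi=1/(1+z^2)$, parts 2 and 3 give
$$c_1a_n\le\int_0^\infty e^{-\xi}J_n(\xi)\,d\xi\le CR^{\theta-1}a_n+2\Delta_n(R)$$
for large even $n$, with $C$ independent of $R$. For large $R$, this yields $\Delta_n(R)\ge c_1a_n/4$. The remaining $n$ follow because $\Delta_n(R)$ is nonincreasing in $n$. ∎

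## References

1. E. Aïdékon and Z. Shi. Weak convergence for the minimal position in a branching random walk: a simple proof. *Period. Math. Hungar.* 61 (2010). arXiv:1006.1266.
2. F. Avram, N. Leonenko and N. Šuvak. On spectral analysis of heavy-tailed Kolmogorov–Pearson diffusions. *Markov Process. Related Fields* 19 (2013).
3. B. Basrak, R. A. Davis and T. Mikosch. Regular variation of GARCH processes. *Stochastic Process. Appl.* 99 (2002).
4. M. Brešar and A. Mijatović. Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826.
5. D. Buraczewski, E. Damek and T. Mikosch. *Stochastic Models with Power-Law Tails*. Springer, 2016.
6. P. Diaconis, K. Khare and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* 23 (2008).
7. D.-J. Feng and A. Käenmäki. Equilibrium states of the pressure function for products of matrices. *Discrete Contin. Dyn. Syst.* 30 (2011).
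8. J. Geiger, G. Kersting and V. A. Vatutin. Limit theorems for subcritical branching processes in random environment. *Ann. Inst. H. Poincaré Probab. Statist.* 39 (2003).
9. D. Guibourg, L. Hervé and J. Ledoux. Quasi-compactness of Markov kernels on weighted-supremum spaces and geometrical ergodicity. arXiv:1110.3240.
10. M. Hairer. How hot can a heat bath get? *Comm. Math. Phys.* 292 (2009).
11. É. Le Page and M. Peigné. A local limit theorem on the semi-direct product of $\mathbb R^{*+}$ and $\mathbb R^d$. *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).
12. R. B. Lund. The geometric convergence rate of a Lindley random walk. *J. Appl. Probab.* 34 (1997).
13. N. Madras and D. Sezer. Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances. *Bernoulli* 16 (2010).
14. B. Rajaratnam and D. Sparks. MCMC-based inference in the era of big data: a fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.
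15. G. O. Roberts and J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.* 99 (2002).
16. S. Sixta and J. S. Rosenthal. Convergence rate bounds for iterative random functions using one-shot coupling. arXiv:2112.03982.
17. S. Sixta, J. S. Rosenthal and A. Brown. Estimating MCMC convergence rates using common random number simulations. arXiv:2309.15735.
18. L. Wu. Essential spectral radius for Markov semigroups (I): discrete time case. *Probab. Theory Related Fields* 128 (2004).
19. V. M. Zolotarev. Ideal metrics in the problem of approximating distributions of sums of independent random variables. *Theory Probab. Appl.* 22 (1977).

## 7 Appendix

### 7.1 Lemmas on the moment function

*Proof of Lemma 2.1.* Fix $v\ne0$. Let $V_k$ be the span of all vectors $M_j\cdots M_1v$, where $0\le j\le k$ and each $M_i$ lies in the support of $A$. These spaces grow strictly until they become invariant, so $V_{d-1}=\mathbb R^d$. Hence the continuous function
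$$(M,v)\mapsto\sum_{j=0}^{d-1}E\big[\min\{1,|M\Pi_jv|\}^q\big]$$
is positive on the compact set $\{\|M\|=|v|=1\}$. Let $c'>0$ be its minimum there. By homogeneity,
$$\sum_{j<d}E|M\Pi_jv|^s\ge c'\|M\|^s$$
for every matrix $M$, every unit vector $v$ and every $0<s\le q$. Taking $M$ to be an independent copy of $\Pi_n$ gives
$$c'E\|\Pi_n\|^s\le\sum_{j<d}E|\Pi_{n+j}v|^s\le E|\Pi_nv|^s\sum_{j<d}(1+E\|\Pi_j\|^q).$$
So $b_n:=\inf_{|v|=1}E|\Pi_nv|^s$ satisfies $b_n\ge cE\|\Pi_n\|^s\ge c\kappa(s)^n$, with $c$ independent of $n$ and $s$.

Also $b_{n+k}\ge b_nb_k$, so $b_n^k\le E\|\Pi_{nk}\|^s$. Letting $k\to\infty$ gives $b_n\le\kappa(s)^n$. Therefore $E\|\Pi_n\|^s\le c^{-1}\kappa(s)^n$. ∎

*Proof of Lemma 2.2.* Lemma 2.1 with $n=1$ gives $\kappa>0$. The same lemma shows that $\Lambda$ is the uniform limit of the continuous convex functions $n^{-1}\log E\|\Pi_n\|^s$.

Fix $s\in(0,q)$, and let $t_-\le t_+$ be the one-sided derivatives of $\Lambda$ at $s$. For a unit vector $v$, define a measure on $\mathbb R$ by
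$$Q_{n,v}(I)=\kappa(s)^{-n}E\big[|\Pi_nv|^s;\ n^{-1}\log|\Pi_nv|\in I\big].$$
By Lemma 2.1, its total mass is at most $1/c$. For each real $\theta$ and all large $n$, the same lemma gives
$$c\le e^{-n(\Lambda(s+\theta/n)-\Lambda(s))}\int e^{\theta t}\,Q_{n,v}(dt)\le c^{-1}.$$
So any sequence $Q_{n,v_n}$ is tight, and its exponential moments converge along weakly convergent subsequences. Every limit $Q$ thus satisfies
$$c\le\int e^{\theta(t-t_+)}Q(dt)\le c^{-1}\qquad\text{for all }\theta>0.$$
Letting $\theta\to\infty$ gives first $Q((t_+,\infty))=0$, and then $Q(\{t_+\})\ge c$. Negative $\theta$ gives $Q(\{t_-\})\ge c$ in the same way. Hence, for each $\epsilon>0$ and all large $n$,
$$\inf_{|v|=1}Q_{n,v}\big((t_\pm-\epsilon,t_\pm+\epsilon)\big)\ge c/2.$$

Fix $p\in(0,1)$. Apply this bound with $t_+$ to the first $\lfloor pn\rfloor$ matrices. Conditionally on those, apply it with $t_-$ to the remaining matrices. For large $n$, it follows that $Q_{n,v}$ gives mass at least $c^2/4$ to the $2\epsilon$-neighbourhood of $pt_++(1-p)t_-$.

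If $t_-<t_+$, choose more than $4/c^3$ values of $p$, and then choose $\epsilon$ so small that their neighbourhoods are disjoint. The total mass then exceeds $1/c$, a contradiction. ∎

### 7.2 Lemmas for the Exact Rate Theorem

*Proof of Lemma 4.2.* Define $F_n(x)=Ef(\Pi_nx+Z_n)$ on all of $\mathbb R^d$. Choose $\lambda$ with $\max\{\kappa(s),r1_{s>1}\}<\lambda<\rho$, so that $E\|\Pi_n\|^s\le C\lambda^n$. We claim that
$$|F_n(x)-F_n(0)|\le C\,U(x)^s\rho^n.\tag{10}$$
For $s\le1$, this holds because $f$ is $s$-Hölder.

For $1<s\le2$, the gradient $\nabla f$ is $(s-1)$-Hölder, and $\nabla F_n(x)=E[\Pi_n^T\nabla f(\Pi_nx+Z_n)]$. Thus
$$|\nabla F_n(x)-\nabla F_n(0)|\le C\lambda^n|x|^{s-1}.$$
Since $F_{n+1}(x)=EF_n(Ax+B)$ and $E[\|A\||B|^{s-1}]<\infty$,
$$\nabla F_{n+1}(0)=E[A^T\nabla F_n(B)]=E[A]^T\nabla F_n(0)+O(\lambda^n).$$
As $\|E[A]^n\|\le C\lambda^n$, we get $|\nabla F_n(0)|\le C(n+1)\lambda^n$. This proves (10).

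Finally, $\nu_n^x(f)=\int(F_n(x)-F_n(y))\,\pi(dy)$ and $\pi(U^s)<\infty$, so (10) gives the lemma. ∎

*Proof of Lemma 4.3.* Fix $\lambda\in(\kappa(t),\rho)$. For every $\ell$,
$$P^\ell U^t(x)\le3^t\big(1+E\|\Pi_\ell\|^t|x|^t+E|Z_\ell|^t\big).\tag{11}$$
Choose $\ell\ge m$ with $3^tE\|\Pi_\ell\|^t<\lambda^\ell/2$. Then choose $R$ so that $P^\ell U^t\le\frac12\lambda^\ell U^t$ for $|x|\ge R$. Let $\chi:\mathbb R^d\to[0,1]$ be continuous and compactly supported, with $\chi=1$ on $\{|x|\le R\}$.

The family $\{P^\ell f:|f|\le U^t\}$ is bounded and equicontinuous on compact subsets of $\mathcal X$. To see this, truncate $f$ at height $K$. The bounded part is controlled by total variation continuity. The rest is at most $E[U^t(X_\ell^x);U^t(X_\ell^x)>K]$, which tends to zero as $K\to\infty$, uniformly on bounded sets.

By the Arzelà–Ascoli and Stone–Weierstrass theorems, there are $f_1,\dots,f_N\in C_c^\infty(\mathbb R^d)$ such that each $\chi P^\ell f$ is within $\lambda^\ell/2$ of some $f_j$, uniformly on $\mathcal X$. For that $j$,
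$$|P^\ell f-f_j|\le(1-\chi)P^\ell U^t+\tfrac12\lambda^\ell\le\lambda^\ell U^t.$$
Integrating against $\nu P^n$ and taking the supremum over $f$ gives
$$\|\nu P^{n+\ell}\|_t\le\lambda^\ell\|\nu P^n\|_t+\max_j|\nu P^n(f_j)|.$$
By (11), $\|\nu P^i\|_t\le C\|\nu\|_t$ for $i<\ell$. Since $\lambda<\rho$, iteration proves the lemma. ∎

*Proof of Lemma 4.4.* Suppose that $\rho^*<r_k$. The functions $f_j$ in Lemma 4.3 are bounded, so that lemma gives $\limsup_n\|\nu_n^x\|_t^{1/n}\le r_k$ for $\pi$-a.e. $x$. By (3), there is $\gamma<r_k$ such that $\|\nu_n^x\|_k=O(\gamma^n)$ for every $x$ in a set $G$ with $\pi(G)=1$.

Since $\pi$ has a density, no nonzero polynomial vanishes on $G$. So the coefficients of a polynomial of degree at most $k$ are fixed linear combinations of its values at finitely many points of $G$.

Let $\phi$ be a polynomial of degree at most $k$. Then so is $x\mapsto E\phi(\Pi_nx+Z_n)-\pi(\phi)$, and its value at each point of $G$ is $O(\gamma^n)$. All its coefficients are therefore $O(\gamma^n)$.

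For $k=1$, taking $\phi$ to be each coordinate gives $E[A]^n=O(\gamma^n)$. For $k=2$, taking $\phi(x)=|x|^2$ gives
$$\kappa(2)^n\le E\|\Pi_n\|^2\le\operatorname{tr}E[\Pi_n^T\Pi_n]=O(\gamma^n).$$
Both contradict $\gamma<r_k$. ∎

### 7.3 Lemma for GARCH models

*Proof of Lemma 5.2.* Solving $(zI-F)y=\alpha$ gives $e_1^T(zI-F)^{-1}\alpha=a(z)/b(z)$. If the vectors $F^k\alpha$ spanned a proper subspace, this rational function would have a denominator of degree less than $d$. That is impossible, because $a$ and $b$ have no common root. So $\alpha,F\alpha,\dots,F^{d-1}\alpha$ is a basis of $\mathbb R^d$.

*Irreducibility.* Since $\varepsilon_n^2$ is not constant, an invariant subspace $V$ is invariant under both $F$ and $\alpha e_1^T$. If some $y\in V$ has $y_1\ne0$, then $\alpha\in V$, and so $V=\mathbb R^d$. Otherwise $(F^ky)_1=0$ for all $y\in V$ and all $k$. This gives $y_1=y_2=\dots=y_d=0$ in turn, so $V=\{0\}$.

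*Density.* Start the chain at $x$, and put $\zeta_k=\varepsilon_k^2\sigma_k^2$. Given $\zeta_0,\dots,\zeta_{k-1}$, the variable $\zeta_k$ is a dilation of $\varepsilon_k^2$ by the factor $\sigma_k^2\ge\omega$, which depends continuously on $x$. Dilation is continuous in $L^1$. By induction and dominated convergence, $(\zeta_0,\dots,\zeta_{d-1})$ therefore has a density that is $L^1$-continuous in $x$. Finally,
$$X_d=F^dx+\sum_{k=0}^{d-1}F^{d-1-k}(\zeta_k\alpha+\omega e_1)$$
is an invertible linear image of this vector, translated by a continuous function of $x$. So the density condition holds with $m=d$. ∎

### 7.4 Lemma for best-shot coupling

*Proof of Lemma 6.3.* Let $\tilde P$ be the law under which the pairs $(A_k,B_k)$ are i.i.d. with density $|A|^{s_*}/\kappa_*$ relative to their original law. Under $\tilde P$, $S_n=\log|\Pi_n|$ is a random walk with mean zero and finite positive variance. If $\Phi$ is a nonnegative function of the first $n$ pairs that vanishes when $\Pi_n=0$, then
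$$E[\Phi]=\kappa_*^n\,\tilde E[e^{-s_*S_n}\Phi].$$

Write $\underline S_n$ and $\overline S_n$ for the minimum and maximum of $S_0,\dots,S_n$. We use two estimates that hold for every centred walk with finite positive variance [1, Lemmas A.1 and A.3]. First,
$$\tilde P(\underline S_n\ge-a,\ S_n\le b)\le C(a+1)(a+b+1)^2(n+1)^{-3/2}\qquad(a\ge0,\ b\ge-a).\tag{12}$$
Second, there are $C_0,c_2>0$ such that
$$\tilde P(\underline S_n\ge0,\ S_n\le C_0)\ge c_2n^{-3/2}\qquad\text{for large even }n.\tag{13}$$
Both also apply to $-S$. Summing (12) over integers $a,b\ge0$ with exponential weights gives, for every $\theta>0$,
$$\tilde E\,e^{-\theta(|\underline S_n|+|S_n|)}+\tilde E\,e^{-\theta(\overline S_n+|S_n|)}\le Cn^{-3/2}.\tag{14}$$

*Part 1.* Factoring out $|A_1|^i$ and changing measure,
$$\mu_{n+1}(i)=E|A|^i\,\kappa_*^n\,\tilde E\exp\big(-(i-s_*)|\underline S_n|-s_*(S_n-\underline S_n)\big).$$
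Since $|S_n|\le|\underline S_n|+(S_n-\underline S_n)$, the claim follows from (14).

For the other two parts, reverse the order of the pairs. This leaves $\Pi_n$ unchanged and lets us take $Z_n=\sum_{k=1}^n\Pi_{k-1}B_k$.

*Part 2.* Put $\theta=\min\{s_*/2,\,2-s_*\}$, which is less than $1$. Given the $A_k$, the $B_k$ are independent, and the characteristic function of each is at most $K_1/|\eta|$ in modulus at frequency $\eta$. So, on $\{\Pi_n\ne0\}$,
$$\big|E[\cos(\xi Z_n)\mid A_1,\dots,A_n]\big|\le\min\{1,K_1\xi^{-1}e^{-\overline S_{n-1}}\}\le(K_1/\xi)^\theta e^{-\theta\overline S_{n-1}}.$$
We also have $1-\cos\Pi_n\le2\min\{1,e^{2S_n}\}$ and $\overline S_n\le\overline S_{n-1}+S_n^+$. By the choice of $\theta$,
$$e^{-s_*S_n}\min\{1,e^{2S_n}\}\,e^{-\theta\overline S_{n-1}}\le e^{-\theta(\overline S_n+|S_n|)}.$$
The claim again follows from (14).

*Part 3.* Let $\mathcal E_n=\{\overline S_n\le0,\ S_n\ge-C_0\}$, with the constants of (13) for the walk $-S$. Then $\tilde P(\mathcal E_n)\ge c_2n^{-3/2}$ for large even $n$. Fix $0<\eta<\min\{1,2-s_*\}$. By Hölder's inequality, $\tilde E[|B_1|^\eta(1+|S_1|)]<\infty$.

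Fix $1\le k\le n$ and an integer $j\ge0$. By (12), the event $\{\overline S_{k-1}\le0,\ -j-1<S_{k-1}\le-j\}$ has probability at most $C(j+1)^2k^{-3/2}$. On this event, (12) bounds the conditional probability of $\mathcal E_n$, given the first $k$ pairs, by
$$C(j+2+|S_k-S_{k-1}|)(n-k+1)^{-3/2}.$$
Since $|Z_n|^\eta\le\sum_ke^{\eta S_{k-1}}|B_k|^\eta$, it follows that
$$\tilde E[|Z_n|^\eta;\mathcal E_n]\le C\sum_{j\ge0}(j+1)^3e^{-\eta j}\sum_{k=1}^nk^{-3/2}(n-k+1)^{-3/2}\le Cn^{-3/2}.$$

By Markov's inequality, there is a constant $L$ with $\tilde P(\mathcal E_n,\ |Z_n|\le L)\ge\frac12c_2n^{-3/2}$. On this event,
$$e^{-s_*S_n}\,\frac{1-\cos\Pi_n}{1+Z_n^2}\ge\frac{1-\cos e^{-C_0}}{1+L^2}>0.$$
Changing the measure back proves the claim. ∎
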